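# The Bias of the Sample Fréchet Variance Determines the Minimax Exponent of Global Fréchet Regression under Density Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates for regression with responses in a metric space are usually derived from entropy or curvature conditions, which are only sufficient. We identify a property of the space that determines the rate exponent. Let $b_n$ be the largest downward bias of the Fréchet variance of $n$ independent objects. We consider excess Fréchet risk in models with density bounds relative to a known reference measure, taking the worst case over that measure. In every bounded separable metric space, the minimax risk of global Fréchet regression has the same polynomial exponent as $b_n$. No entropy, curvature, growth or uniqueness assumption is made, and the regression weights may be negative.

For local regression with densities that are $s$-smooth in $p$ predictors, put $\theta=s/(2s+p)$. If $b_n=O(n^{-a})$, the risk is $O(n^{-2a\theta})$, and also $O(n^{-\min(a,\theta)})$ up to logarithms. The Euclidean exponent holds at every smoothness if and only if $b_n=n^{-1+o(1)}$. Without a known reference measure, the upper bounds hold in totally bounded spaces with an additive entropy term, and an example shows that some such restriction is needed. The estimators come from the minimax theorem and are not claimed to be computationally practical.

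**MSC:** Primary 62G08; secondary 62R20, 62C20.

**Keywords:** Random objects; Fréchet variance; Minimax risk; Negative weights; Coefficient of determination.

## 1. Introduction

Petersen and Müller (2019) extended global and local least squares to responses in a metric space $(\Omega,d)$ by minimizing weighted sums of squared distances. In the revised version of their paper, the rates depend on an entropy exponent of $\Omega$. They show that these rates are not sharp for univariate distributions under the Wasserstein metric, where a Hilbert space embedding restores the Euclidean rates. This raises the question of which property of a response space actually governs regression in it.

Subsequent work has supplied sufficient conditions. Schötz (2022) and Chen and Müller (2022) obtained nonasymptotic and uniform results under entropy bounds. For Fréchet means, entropy can be replaced by curvature or stability conditions (Le Gouic et al., 2023; Escande, 2024; Brunel and Serres, 2024). Schötz (2026) and Im and Kurisu (2026) carried this over to local regression with nonnegative weights, using variance and quadruple inequalities. To our knowledge, no geometric quantity has been shown to give matching upper and lower exponents in each individual space.

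We show that the bias of the sample Fréchet variance is such a quantity. In a Hilbert space this bias is the variance divided by $n$, as in Bessel's correction. In a general space its largest value $b_n$ can decay more slowly. For the models described below, the exponent of this decay equals the minimax exponent of global Fréchet regression. It also equals the exponent of the largest mean variance that a randomly assigned binary predictor can explain. Thus the null behavior of the Fréchet $R^2$, which Petersen and Müller proposed as a test statistic, determines how well one can estimate.

The main point is that small bias is sufficient. The bias compares two minimum values and says nothing directly about the locations of the minimizers. Indeed, we exhibit a space where $b_n$ is nearly of order $n^{-1/2}$ and the sample Fréchet mean is not uniformly consistent.

There are antecedents in learning theory. Shalev-Shwartz et al. (2010) showed that learnability implies convergence of the minimal empirical risk. The slope heuristic (Arlot and Massart, 2009) compares the empirical and true excess risks of least squares estimators. Other characterizations of minimax risk use moduli or coverings of the statistical model (Donoho and Liu, 1991; Yang and Barron, 1999; Chen et al., 2024), as does the preprint *Decision-Entropy Modulus* (2026), which has a doubly logarithmic gap for convex offline bandit models. By contrast, $b_n$ involves no coverings, priors or tests.

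Our results concern excess Fréchet risk and assume upper and lower density bounds. Except in Section 5, the estimator may use the reference measure of these densities. Section 2 introduces $b_n$ and the inequality that links it to risk. Sections 3 and 4 treat global and local regression, and Section 5 treats unknown reference measures. Proofs are in the Appendix.

## 2. The Bias of the Fréchet Variance

### 2.1. Preliminaries

Let $(\Omega,d)$ be a bounded separable metric space with at least two points, scaled to have diameter one. For a finite Borel measure $Q$, define
$$
M_Q(\omega)=\int d^2(y,\omega)\,Q(dy),\qquad V(Q)=\inf_\omega M_Q(\omega),\qquad \mathcal E(Q,\omega)=M_Q(\omega)-V(Q).
$$
For a probability measure, $V$ is the Fréchet variance and $\mathcal E$ is the excess risk. As an infimum of linear functionals, $V$ is concave and satisfies Jensen's inequality. In total variation norm,
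$$
|V(Q)-V(Q')|\le\|Q-Q'\|,\qquad |\mathcal E(Q,\omega)-\mathcal E(Q',\omega)|\le2\|Q-Q'\|. \tag{2.1}
$$

A *minimizer for $Q$* means the first point $\omega$ of a fixed countable dense set for which $\mathcal E(Q,\omega)$ is below a tolerance. The tolerance can be arbitrarily small and is omitted from the formulas. Estimators may be randomized. The *exponent* of a sequence $r_n$ is $\liminf_n\log(1/r_n)/\log n$.

### 2.2. Bias and Spurious Fit

Write $P_n$ for the empirical measure of $n$ independent draws from a probability measure $P$. Set
$$
b_n=\sup_P\{V(P)-E\,V(P_n)\},\qquad b_0=1,
$$
and let $a(\Omega)$ be the exponent of $b_n$. Since $P_{n+1}$ is the average of its leave-one-out versions, $b_n$ is nonincreasing.

A related quantity uses only finite configurations. For $m$ pairs of objects $(y_{i+},y_{i-})$ and $t\in[-1,1]^m$, put
$$
P^t=\frac1{2m}\sum_{i=1}^m\{(1+t_i)\delta_{y_{i+}}+(1-t_i)\delta_{y_{i-}}\}.
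$$
With $\sigma$ uniform on $\{-1,1\}^m$, define
$$
e_m=\sup_{(y_{i\pm})}\{V(P^0)-E\,V(P^\sigma)\}.
$$
If a binary predictor is assigned at random within each pair, the expression in braces is the expected Fréchet $R^2$ multiplied by the total Fréchet variance.

**Proposition 1.** *For every $n\ge1$,*
$$
\frac1{24n}\le b_n\le\sum_{j\ge0}e_{2^jn}.
$$

In particular, $0\le a(\Omega)\le1$. The following examples are verified in the Appendix.

**Example 1.** Suppose there are $c>0$ and $\beta\ge2$ such that every finitely supported $P$ has a Fréchet mean $m_P$ with $\mathcal E(P,\omega)\ge c\,d^\beta(\omega,m_P)$. Then $b_n=O(n^{-1/(\beta-1)})$. Bounded Hadamard spaces satisfy this with $\beta=2$ (Sturm, 2003). They include the Wasserstein and correlation matrix examples of Petersen and Müller.

**Example 2.** A closed ball of $\ell_\beta$, $2\le\beta<\infty$, has $a(\Omega)=1/(\beta-1)$. Hence every exponent in $(0,1]$ occurs.

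**Example 3.** If $\Omega$ is a convex subset of a Banach space whose dual has Rademacher type $t>1$, then $b_n=O(n^{-(1-1/t)})$. Fréchet means need not be unique here.

### 2.3. From Bias to Risk

The next inequality underlies all of our upper bounds. It shows that bias controls risk when the empirical measure is supplemented by a fixed measure that is comparable to the population.

**Proposition 2.** *Let $Q=S+\sum_{l=0}^m\lambda_lR_l$ be a probability measure, where $S$ is a nonnegative measure, $\lambda_l>0$, and the $R_l$ are probability measures. Suppose that, for some $t>0$,*
$$
(1+t)\lambda_lR_l\le\tau_lQ\quad(0\le l\le m),\qquad \sum_l\tau_l\le1.
$$
*Let $\hat R_l$ be the empirical measure of $k_l$ independent draws from $R_l$, and let $\hat\omega$ be a minimizer for $S+\sum_l\lambda_l\hat R_l$. Then*
$$
E\,\mathcal E(Q,\hat\omega)\le t^{-1}\sum_l\tau_l\,b_{k_l}.
$$

In regression, samples from the $R_l$ are not available. We use them only to describe a good object with little information, and then convert such descriptions into estimators.

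## 3. Global Fréchet Regression

Fix $x\in\mathbb R^p$, a vector $\mu$ and a positive definite matrix $\Sigma$. Let $\lambda$ be a $\sigma$-finite measure that dominates at least one law with mean $\mu$ and covariance $\Sigma$. The global Fréchet regression function at $x$ minimizes $E\{w(X)d^2(Y,\omega)\}$, where
$$
w(z)=1+(z-\mu)^T\Sigma^{-1}(x-\mu),\qquad \kappa:=E\,w^2(X)=1+(x-\mu)^T\Sigma^{-1}(x-\mu).
$$

For $L\ge2$ and a probability measure $\nu$ on $\Omega$, let $\mathcal G(\nu)$ consist of the laws $F$ of $(X,Y)$ that satisfy the following assumptions.

- **(G0)** $F$ has a density $f$ with respect to $\lambda\times\nu$, and $X$ has mean $\mu$ and covariance $\Sigma$.
- **(G1)** The function $q_F(y)=\int w(z)f(z,y)\lambda(dz)$ takes values in $[1/L,L]$.
- **(G2)** $\int w^2(z)f(z,y)\lambda(dz)\le L\kappa$ for all $y$.

The global Fréchet function is then $M_{q_F\nu}$. Assumption (G1) concerns averaged weights, so individual weights may be negative. For example, (G1) and (G2) hold if the conditional density of $Y$ is affine in the predictor and lies in $[1/L,L]$ at $x$ and on the support of $X$. This includes analysis of variance. In general the regression model need not be correctly specified.

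For $n$ independent observations, define
$$
R_n^G=\sup_\nu\ \inf_{\hat m}\ \sup_{F\in\mathcal G(\nu)}E_F\,\mathcal E(q_F\nu,\hat m).
$$

**Theorem 1.** *There are constants $c,C>0$, depending only on $L$, such that for every $n\ge2$,*
$$
R_n^G\le C(\log n)\,b_k,\qquad k=\left\lfloor\frac{cn}{\kappa\log n}\right\rfloor .
$$

**Theorem 2.** *There is a universal constant $C$ such that for every $m\ge2$,*
$$
e_m\le C(\log m)^2R^G_{\lfloor m/2\rfloor}+m^{-2}.
$$

Together with Proposition 1, these bounds give the main result.

**Corollary 1.** *In every bounded separable metric space, for fixed $x,\mu,\Sigma$ and $L$, the sequences $R_n^G$, $b_n$ and $e_n$ have the same exponent $a(\Omega)$. In particular, $R_n^G\le n^{-1+o(1)}$ if and only if $b_n=n^{-1+o(1)}$.*

If $a(\Omega)>0$ and a particular $F$ satisfies the separation and growth conditions (P0) and (P2) of Petersen and Müller with exponent $\beta$, then Markov's inequality gives an estimator with $d(\hat m,m_\oplus(x))=O_p\{(R_n^G)^{1/\beta}\}$. Their entropy condition (P1) is not used. Our lower bounds concern excess risk only.

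**Remark 1.** The predictor moments can be estimated. Suppose that $F\in\mathcal G(\nu)$, that $E\|X\|^4<\infty$, and that the conditional density of $Y$ is at most $L$. If $b_n=O(n^{-a})$, an estimator that does not use $\mu$ or $\Sigma$ has excess risk $O_p\{n^{-a}(\log n)^{1+a}\}$.

## 4. Local Fréchet Regression

Now let $X$ take values in $[0,1]^p$, and fix any $x\in[0,1]^p$, possibly on the boundary. For $s>0$, let $\mathcal L_s(\nu)$ consist of the laws $F$ that satisfy the following assumptions.

- **(S0)** $F$ has a density $f\le L$ with respect to $dz\times\nu$, and $q_F(y):=f(x,y)\ge1/L$.
- **(S1)** For every $y$, the partial derivatives of $f(\cdot,y)$ of order $\ell=\lceil s\rceil-1$ exist and are $(s-\ell)$-Hölder with constant $L$.

Assumption (S1) is an order-$s$ analogue of the density condition (L1) of Petersen and Müller. The lower bound in (S0) is additional. Write $F_x$ for the conditional law of $Y$ at $x$, which is proportional to $q_F\nu$, and set
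$$
R_n^L=\sup_\nu\ \inf_{\hat m}\ \sup_{F\in\mathcal L_s(\nu)}E_F\,\mathcal E(F_x,\hat m),\qquad \theta=\frac{s}{2s+p}.
$$
For real responses, the excess risk is the squared error and the classical rate is $n^{-2\theta}$.

**Theorem 3.** *Suppose that $b_k\le Ak^{-a}$ for all $k\ge1$, where $0<a\le1$. There is a constant $C=C(L,s,p,a)$ such that for $n\ge2$,*
$$
R_n^L\le CA\,n^{-2a\theta}\qquad\text{and}\qquad R_n^L\le CA(\log n)^3\,n^{-\min(a,\theta)}.
$$

Say that $\Omega$ *has a tie* if some probability measure $\nu$ has two exact Fréchet means $\omega,\omega'$ for which $d(\cdot,\omega)\ne d(\cdot,\omega')$ on a set of positive $\nu$-measure. A sphere with its uniform distribution is an example.

**Theorem 4.** *Theorem 2 holds with $R^L$ in place of $R^G$. Moreover, $R_n^L\ge cn^{-2\theta}$ for some $c=c(s,p)>0$. If $\Omega$ has a tie, then $R_n^L\ge c'n^{-\theta}$ for some $c'=c'(\Omega,s,p)>0$.*

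**Corollary 2.** *Let $\alpha_s$ be the exponent of $R_n^L$.*

1. *One has $\alpha_s=2\theta$ for every $s$ if and only if $a(\Omega)=1$. If $b_n=O(1/n)$, then $R_n^L\asymp n^{-2\theta}$.*
2. *If $a(\Omega)\le\theta$, then $\alpha_s=a(\Omega)$.*
3. *If $\Omega$ has a tie, then $\alpha_s=\min\{a(\Omega),\theta\}$.*

In the second case, nonparametric smoothing costs nothing in the exponent. In the third, the cost of smoothing and the cost of the response space enter separately.

## 5. Unknown Reference Measures

Let $R_n^{G*}$ and $R_n^{L*}$ be the minimax risks over the classes $\{F:F\in\mathcal G(F_Y)\}$ and $\{F:F\in\mathcal L_s(F_Y)\}$, where $F_Y$ is the marginal law of $Y$. These classes restrict the predictor and its conditional law given $Y$, while $F_Y$ is arbitrary and unknown. Let $N(\epsilon)$ be the covering number of $\Omega$.

**Theorem 5.** *If $\Omega$ is totally bounded, the bounds of Theorems 1 and 3 hold for $R_n^{G*}$ and $R_n^{L*}$, respectively, after changing the constants and adding*
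$$
C\inf_{\epsilon>0}\left\{\epsilon+\frac{(\log n)^2\{1+\log N(\epsilon)\}}{n}\right\}.
$$
*Theorem 2 holds for both risks.*

The added term involves the full sample size, rather than $n/\kappa$ or a local sample size. It has no effect on the global exponent when $\log N(\epsilon)=O(\epsilon^{-2\gamma})$ and $a(\Omega)\le1/(1+2\gamma)$. One cannot dispense with both the reference measure and this term.

**Theorem 6.** *There is a countable bounded metric space with $b_n=O(\sqrt{\log n/n})$ in which $R_n^{G*}\ge1/16$ and $R_n^{L*}\ge1/16$ for all $n$. These lower bounds hold already when $X$ and $Y$ are independent.*

In this space, no estimator of the Fréchet mean is uniformly consistent in excess risk. Nevertheless, Theorem 1 gives the rate $n^{-1/2}$, up to logarithms, under its density bounds.

## 6. Discussion

Under density bounds relative to a known measure, the exponent of global Fréchet regression can be read off from the Fréchet variances of finite configurations. Bounds on the variance explained by random splitting give attainable rates. Configurations in which random splitting explains much of the variance give lower bounds for all estimators.

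Several questions remain. We have not determined which logarithmic factors are necessary. The local exponent is identified only in the cases of Corollary 2. We do not know whether the added term in Theorem 5 can be dropped in all spaces of polynomial entropy. Finally, the results describe the best possible estimators, and do not assert that the weighted sample Fréchet mean attains these rates.

## Appendix A. Proofs of Theoretical Results

Constants $c,C$ may change from line to line and never depend on $\nu$. We write $K$ for Kullback–Leibler divergence and $I$ for mutual information. We use the standard inequalities (Tsybakov, 2009, Section 2.4)
$$
\int(\sqrt{dP}-\sqrt{dQ})^2\le K(P,Q)\le\chi^2(P,Q),\qquad \int\min(dP,dQ)\ge\tfrac12e^{-K(P,Q)}. \tag{A.1}
$$

### A.1. Propositions 1–2 and Examples 1–3

*Proof of Proposition 1.* Take $y,y'$ at distance $D>0$, and let $v(t)=V(t\delta_y+(1-t)\delta_{y'})$. Then $v(1/2)\ge D^2/4$ and $v(t)\le2D^2t(1-t)$. Let $t_*$ maximize $v(t)-D^2t(1-t)/2$. The maximum is at least $D^2/8$, so $t_*(1-t_*)\ge1/12$. By maximality, any random $T\in[0,1]$ with mean $t_*$ satisfies
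$$
v(t_*)-E\,v(T)\ge\tfrac12D^2\operatorname{Var}T. \tag{A.2}
$$
Taking $T$ to be a binomial proportion and $D$ arbitrarily close to one gives the lower bound.

Pair the observations in a sample of size $2m$ and select one from each pair at random. This produces a sample of size $m$, so $EV(P_{2m})-EV(P_m)\le e_m$. The functions $d^2(\cdot,\omega)$ are uniformly bounded and 2-Lipschitz, and $P_m$ converges to $P$ in bounded Lipschitz distance almost surely. Hence $EV(P_m)\to V(P)$. Telescoping gives the upper bound. ∎

*Proof of Proposition 2.* First suppose that $Q=(1-u)R'+uR$, with probability measures $R,R'$. Draw $k$ points from $R$, with empirical measure $\hat R$. Independently replace each, with probability $1-u$, by a draw from $R'$. The result is a sample from $Q$ whose empirical measure has conditional mean $Q+u(\hat R-R)$. Jensen's inequality gives
$$
E\,V\{Q+u(\hat R-R)\}\ge V(Q)-b_k. \tag{A.3}
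$$

Put $\xi=S+\sum_l\lambda_l\hat R_l$, and extrapolate to $\xi'=\xi+t(\xi-Q)$. With $u_l=(1+t)\lambda_l/\tau_l$, we have $u_lR_l\le Q$ and
$$
\xi'=\Big(1-\sum_l\tau_l\Big)Q+\sum_l\tau_l\{Q+u_l(\hat R_l-R_l)\}.
$$
Concavity and (A.3) yield $EV(\xi')\ge V(Q)-\sum_l\tau_lb_{k_l}$. On the other hand,
$$
V(\xi')\le M_{\xi'}(\hat\omega)=(1+t)V(\xi)-tM_Q(\hat\omega).
$$
Since $EV(\xi)\le V(Q)$, we obtain $EV(\xi')\le V(Q)-tE\mathcal E(Q,\hat\omega)$. Comparing the two bounds proves the claim. ∎

*Example 1.* This is the stability argument of Bousquet and Elisseeff (2002). Let $\hat m'$ be the sample mean after replacing $Y_1$ by an independent copy, and put $D=d(\hat m,\hat m')$. Adding the two growth inequalities gives $2cD^\beta\le4D/n$. Therefore
$$
V(P)-EV(P_n)\le E\{d^2(Y_1,\hat m')-d^2(Y_1,\hat m)\}\le2\{2/(cn)\}^{1/(\beta-1)}.
$$

*Example 2.* We work in the unit ball before rescaling. Comparison of the $\ell_\beta$ and $\ell_2$ norms in two coordinates, followed by Minkowski's inequality, gives
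$$
\Big\|\frac{u+v}2\Big\|^\beta+\Big\|\frac{u-v}2\Big\|^\beta\le\Big(\frac{\|u\|^2+\|v\|^2}2\Big)^{\beta/2}.
$$
On bounded sets, the midpoint convexity gap of $\|\cdot\|^2$ is therefore at least $c\|u-v\|^\beta$, and Example 1 applies.

Conversely, let $y_{i\pm}$ be the signed coordinate vectors, so that $V(P^0)=1$. Evaluate $M_{P^\sigma}$ at $(t\sigma_1,\dots,t\sigma_m,0,\dots)$, where $mt^{\beta-1}=1/2$. This gives $V(P^\sigma)\le(1-t/2)^{2/\beta}\le1-t/\beta$. Hence $e_m\ge cm^{-1/(\beta-1)}$, and Corollary 1 identifies the exponent.

*Example 3.* Fix a configuration. Let $\Omega_0$ be the convex hull of minimizers for the $2^m$ measures $P^\sigma$, and let $\omega_0$ minimize $M_{P^0}$ on this compact convex set. The optimality condition provides subgradients $u_{i\pm}$ of $\|\cdot-y_{i\pm}\|^2$ at $\omega_0$, of norm at most 2, whose sum is nonnegative on $\Omega_0-\omega_0$. Consequently
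$$
V(P^\sigma)\ge M_{P^\sigma}(\omega_0)-\frac1{2m}\Big\|\sum_i\sigma_i(u_{i+}-u_{i-})\Big\|.
$$
The type inequality gives $e_m\le Cm^{1/t-1}$, and Proposition 1 finishes the verification.

### A.2. Auxiliary Lemmas

In Lemmas 1–3, the functions $q,\bar q$ take values in $[1/L,L]$, and norms are those of $L_r(\nu)$. Put
$$
\eta=\frac1{2L^2},\qquad u=\frac q{\int q\,d\nu},\qquad \bar u=\frac{\bar q}{\int\bar q\,d\nu}.
$$
Then $2\eta\le u,\bar u\le1/(2\eta)$ and $\|u-\bar u\|_r\le C\|q-\bar q\|_r$. Describing a measure by a random sample, as we do below, is Maurey's empirical method (Pisier, 1981).

**Lemma 1.** *For each $k\ge1$ there are laws $\rho_q$ on $\Omega$ such that*
$$
\int\mathcal E(q\nu,\cdot)\,d\rho_q\le Cb_k,\qquad K(\rho_q,\rho_{\bar q})\le Ck\|q-\bar q\|_2^2.
$$

*Proof.* Draw $k$ points from $R=(u-\eta)\nu/(1-\eta)$, and let $\rho_q$ be the law of a minimizer for $\eta\nu+(1-\eta)\hat R$. Proposition 2 applies to $Q=u\nu$ with one component, $\tau_0=1$ and $t=2\eta^2$. This gives the first bound.

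The minimizer is a function of the sample that does not depend on $q$. The density of $R$ is at least $\eta$. Data processing and (A.1) give the second bound. ∎

**Lemma 2.** *If $b_k\le Ak^{-a}$ for all $k\ge1$, then for every $\omega$,*
$$
\mathcal E(q\nu,\omega)\le C\mathcal E(\bar q\nu,\omega)+CA\|q-\bar q\|_2^{2a}.
$$

*Proof.* Assume $\|q-\bar q\|_2>0$. The function $q'=\bar q-\eta(q-\bar q)$ takes values in $[1/(2L),2L]$. For all $\omega$,
$$
\eta\mathcal E(q\nu,\omega)+\mathcal E(q'\nu,\omega)=(1+\eta)\mathcal E(\bar q\nu,\omega)+\Gamma, \tag{A.4}
$$
where $\Gamma=(1+\eta)V(\bar q\nu)-\eta V(q\nu)-V(q'\nu)\ge0$.

Apply Lemma 1 with $2L$ in place of $L$ and $k=\lceil\|q-\bar q\|_2^{-2}\rceil$. Then $K(\rho_q,\rho_{q'})\le C$. Integrating (A.4) against $\min(\rho_q,\rho_{q'})$ and using (A.1) gives $\Gamma\le Cb_k$. Substituting this into (A.4) proves the lemma. ∎

**Lemma 3.** *Suppose that $b_k\le Ak^{-a}$ for all $k\ge1$, and let $r\ge2$. For each $k\ge1$ there are laws $\rho_{q,\bar q}$ such that*
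$$
\int\mathcal E(q\nu,\cdot)\,d\rho_{q,\bar q}\le CA\log(2k)\,k^{-\min(a,1/r)},\qquad K(\rho_{q,\bar q},\rho_{\bar q,\bar q})\le Ck\|q-\bar q\|_r^r.
$$

*Proof.* Put $\delta=u-\bar u$, $\zeta=\eta^3/48$ and $m=\lfloor r^{-1}\log_2k\rfloor$. Partition $\Omega$ into
$$
E_0=\{|\delta|>\zeta\},\qquad E_l=\{2^{-l}\zeta<|\delta|\le2^{1-l}\zeta\}\quad(1\le l\le m),
$$
and a remainder $E_\infty$. Let $\delta_l=\delta1_{E_l}-\int_{E_l}\delta\,d\nu$. These functions sum to $\delta$, and
$$
|\delta-\delta_0|\le2\zeta,\qquad |\delta_l|\le2^{2-l}\zeta\quad(1\le l\le m),\qquad |\delta_\infty|\le2^{1-m}\zeta.
$$

Define weights and probability measures by
$$
\lambda_0=1-\eta,\quad R_0=\frac{\bar u+\delta_0-\eta}{1-\eta}\,\nu,\qquad
\lambda_l=2^{3-l}\zeta,\quad R_l=(1+\delta_l/\lambda_l)\nu\quad(1\le l\le m).
$$
With $S=(\eta-\sum_{l\ge1}\lambda_l)\nu\ge0$, we have $Q:=S+\sum_l\lambda_lR_l=(u-\delta_\infty)\nu$. Furthermore,
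$$
\lambda_0\frac{dR_0}{dQ}\le\frac{u+2\zeta-\eta}{u-2\zeta}\le1-\eta^2,\qquad
\lambda_l\frac{dR_l}{dQ}\le\frac{3\lambda_l}{2\eta}\quad(l\ge1).
$$
Thus Proposition 2 applies with $t=\eta^2/2$, $\tau_0=1-\eta^2/2$ and $\tau_l=3\lambda_l/\eta$.

Take independent samples of sizes $k_l=\lceil k2^{-lr}\rceil\le2k2^{-lr}$, and let $\rho_{q,\bar q}$ be the law of the resulting minimizer. By (2.1), its mean excess risk for $q\nu$ is at most
$$
CA\sum_{l=0}^m2^{-l}(k2^{-lr})^{-a}+C2^{-m}.
$$
Each summand is at most $\max(k^{-a},k^{-1/r})$. Also $2^{-m}\le2k^{-1/r}$ and $A\ge1/24$. This proves the first bound.

Let $\bar R_l$ be the measures obtained when $q=\bar q$. By (A.1),
$$
K(R_l,\bar R_l)\le C4^l\int_{E_l}\delta^2\,d\nu\le C2^{lr}\int_{E_l}|\delta|^r\,d\nu.
$$
Multiply by $k_l$ and sum. Since $S$ and the $\lambda_l$ do not depend on $q$, data processing gives the second bound. ∎

We next convert these laws into estimators. Let $\mathcal P$ be a convex dominated family of laws for one observation. Let $F\mapsto Q_F$ be an affine map to measures on $\Omega$ of uniformly bounded mass. We require the following assumption.

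- **(F)** For every $\epsilon>0$ there is a measurable map $T:\Omega\to\Omega$ with finite range such that $|M_{Q_F}(T\omega)-M_{Q_F}(\omega)|\le\epsilon$ for all $F$ and $\omega$.

This holds if $\Omega$ is totally bounded. It also holds if $Q_F\le L\nu$ for all $F$. In that case, finitely many small balls carry almost all the mass of $\nu$, so the functions $d^2(\cdot,\omega)$ form a totally bounded subset of $L_1(\nu)$.

A *code with bounds $(\varphi,\psi)$*, for concave nondecreasing functions $\varphi,\psi$, is a family of laws $\rho_{F,G}$ on $\Omega$ satisfying
$$
K(\rho_{F,G},\rho_{G,G})\le\varphi\{K(F,G)\},\qquad
\int\mathcal E(Q_F,\cdot)\,d\rho_{F,G}\le\psi\{K(F,G)\}
$$
whenever $K(F,G)<\infty$. We require measurability in $(F,G)$ on convex hulls of finitely many laws, which holds for all the explicit constructions used here.

The next lemma is a technical device. It selects a time at which the information increment is small, as in the chain rule arguments of Yang and Barron (1999) and Raghavendra and Tan (2012).

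**Lemma 4.** *Suppose there are laws $\rho_F$ and $\rho$ with $K(\rho_F,\rho)\le I_0$ and $\int\mathcal E(Q_F,\cdot)\,d\rho_F\le\Delta_0$ for all $F$. For $1\le j\le J$, take a code with bounds $(\varphi_j,\psi_j)$, an integer $n_j\ge1$, and a number $I_j\ge\varphi_j(I_{j-1}/n_j)$. If $I_J=0$ and $\sum_jn_j\le n$, then*
$$
\inf_{\hat m}\sup_{F\in\mathcal P}E_F\,\mathcal E(Q_F,\hat m)\le\Delta_0+\sum_{j=1}^J\psi_j(I_{j-1}/n_j).
$$

*Proof.* Apply $T$ to the output of every code. This increases no divergence and adds at most $(J+1)\epsilon$ to the final bound. We may therefore work with a fixed finite set of outputs and let $\epsilon\to0$ at the end.

The randomized rules with these outputs form a weak-star compact convex set, on which each risk is continuous and affine. By the minimax theorem (Sion, 1958), it suffices to bound the Bayes risk for every finitely supported prior.

Let $F^*$ have such a prior. Given $F^*$, let $Z_1,Z_2,\dots$ be independent with law $F^*$, and write $Z^t=(Z_1,\dots,Z_t)$. We construct times $t_j\le n_1+\dots+n_j$ and objects $U_j$, generated from $(F^*,Z^{t_j})$ and independent randomness, such that
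$$
I(F^*;U_j\mid Z^{t_j})\le I_j.
$$
Start with $t_0=0$ and $U_0\sim\rho_{F^*}$.

At step $j$, the chain rule and data processing give
$$
\sum_{t=t_{j-1}}^{t_{j-1}+n_j-1}I(U_{j-1};Z_{t+1}\mid Z^t)\le I(U_{j-1};F^*\mid Z^{t_{j-1}})\le I_{j-1}.
$$
Choose $t_j$ so that the corresponding summand is at most $\iota=I_{j-1}/n_j$. Define the predictive laws
$$
F=E(F^*\mid U_{j-1},Z^{t_j}),\qquad G=E(F^*\mid Z^{t_j}).
$$
Both lie in $\mathcal P$. The expectation of $K(F,G)$ is exactly the chosen summand.

Draw $U_j\sim\rho_{F,G}$ from the $j$th code. The law $\rho_{G,G}$ depends only on $Z^{t_j}$, so
$$
I(F^*;U_j\mid Z^{t_j})\le I(U_{j-1};U_j\mid Z^{t_j})\le E\,K(\rho_{F,G},\rho_{G,G})\le\varphi_j(\iota)\le I_j.
$$
Given $(U_{j-1},Z^{t_j})$, the object $U_j$ is independent of $F^*$. Since $Q_F$ is affine in $F$,
$$
E\,M_{Q_{F^*}}(U_j)=E\,M_{Q_F}(U_j)\le E\,V(Q_F)+\psi_j(\iota)\le E\,M_{Q_{F^*}}(U_{j-1})+\psi_j(\iota).
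$$

Finally, $I_J=0$ means that $U_J$ is independent of $F^*$ given $Z^{t_J}$. Its conditional law therefore defines a randomized estimator with the required Bayes risk. ∎

### A.3. Proofs of Results in Section 3

*Proof of Theorem 1.* The case $k=0$ is trivial, so assume $k\ge1$. Take $\mathcal P=\mathcal G(\nu)$ and $Q_F=q_F\nu$. For laws $F,G$ with densities $f,g$, the Cauchy–Schwarz inequality and (G2) give
$$
|q_F(y)-q_G(y)|^2\le4L\kappa\int\{\sqrt{f(z,y)}-\sqrt{g(z,y)}\}^2\lambda(dz). \tag{A.5}
$$
Thus $\|q_F-q_G\|_2^2\le4L\kappa K(F,G)$.

Lemma 1 with sample size $n$ supplies the initial laws in Lemma 4, with $I_0=Cn$ and $\Delta_0=Cb_n$. Put $J=1+\lceil\log_2(I_0n^2)\rceil$ and $n_j=\lfloor n/J\rfloor$.

In the first $J-1$ steps, use Lemma 1 with sample size $k$. It gives a code with $\varphi(\iota)=Ck\kappa\iota$ and $\psi=Cb_k$. For sufficiently small $c$ in the definition of $k$, we have $n_j\ge\kappa$ and may take $I_j=I_{j-1}/2$. Hence $I_{J-1}\le n^{-2}$.

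In the last step, output a minimizer for $Q_G$. By (2.1), this code has $\varphi=0$ and $\psi(\iota)=C\sqrt{\kappa\iota}$. The total risk is at most $CJb_k+C/n$. Proposition 1 absorbs the last term. ∎

*Proof of Theorem 2.* Let $R$ be the minimax excess risk for a Fréchet mean from $\lfloor m/2\rfloor$ observations with density in $[1/2,2]$ relative to a known measure, maximized over that measure. Taking $X$ independent of $Y$ shows that $R\le R^G_{\lfloor m/2\rfloor}$. Fix a configuration $(y_{i\pm})$.

*A single step.* Let $t\in(-1,1)^m$. Let $\xi$ have independent centered coordinates, with all ratios $\{1\pm(t_i+\xi_i)\}/(1\pm t_i)$ in $[1/2,2]$. We claim that for every integer $h\ge1$,
$$
V(P^t)-E\,V(P^{t+\xi})\le hR+2^{1-h}. \tag{A.6}
$$

Let $A_j$ be the intersection of $j$ independent uniform subsets of $\{1,\dots,m\}$ of size $\lfloor m/2\rfloor$, with $A_0=\{1,\dots,m\}$. Put $v_j=E\,V(P^{t+\xi1_{A_j}})$. Use the random law $P^{t+\xi1_{A_j}}$ as a prior, with reference measure $P^t$.

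An observation can be generated by choosing a pair uniformly and then choosing one of its two objects. Enlarge the set of chosen pairs at random to a set $H$ of size $\lfloor m/2\rfloor$. Then $H$ is uniform and independent of $(A_j,\xi)$.

Reveal $A_j$, $H$ and the coordinates of $\xi$ in $A_j\cap H$. The observations carry no further information, and the posterior mean of the unknown law is $P^{t+\xi1_{A_j\cap H}}$. The Bayes risk is therefore at least $v_{j+1}-v_j$, so $v_{j+1}-v_j\le R$. By (2.1), $V(P^t)-v_h\le2^{1-h}$. Summing over $j<h$ proves (A.6).

*A sequence of steps.* Generate successive independent noisy copies of $\sigma$, each coordinate being correct with probability $2/3$. Let $T^l$ be the conditional mean of $\sigma$ given the first $l$ copies. Conditionally on those copies, the increment $T^{l+1}-T^l$ satisfies the hypotheses of (A.6).

If $\pi_i=(1+T_i^l)/2$, then
$$
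E|T_i^l-\sigma_i|=4E\{\pi_i(1-\pi_i)\}\le2E\sqrt{\pi_i(1-\pi_i)}=(2\sqrt2/3)^l.
$$
Telescoping and (2.1) give
$$
V(P^0)-E\,V(P^\sigma)\le lhR+l2^{1-h}+(2\sqrt2/3)^l.
$$
Take $l$ and $h$ to be sufficiently large multiples of $\log m$, rounded up. ∎

*Proof of Corollary 1.* Let $\alpha_G$ and $\alpha_e$ be the exponents of $R_n^G$ and $e_n$. Theorem 1 gives $\alpha_G\ge a(\Omega)$. Theorem 2 gives $\alpha_e\ge\min(\alpha_G,2)$. Proposition 1 gives $1\ge a(\Omega)\ge\alpha_e$. Hence the three exponents agree. ∎

*Proof of Remark 1.* The proof of Theorem 1 uses neither the moment constraints in (G0) nor the form of $w$. Estimate $w$ and $\kappa$ from half of the sample, rounding the estimated coefficients to a grid of mesh $1/n$ to ensure measurability.

Then $\|\hat w-w\|_{L_2(F_X)}=O_p(n^{-1/2})$. The corresponding function $\hat q$ satisfies $\|\hat q-q_F\|_\infty=O_p(n^{-1/2})$. With probability tending to one, (G1) and (G2) hold for $\hat w$ and $\lceil\hat\kappa\rceil$, with $2L$ in place of $L$. Apply the estimator for this weight to the other half of the sample, and use Lemma 2. ∎

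### A.4. Proofs of Results in Section 4

*Proof of Theorem 3.* Take $\mathcal P=\mathcal L_s(\nu)$ and $Q_F=q_F\nu$. Then $\mathcal E(F_x,\omega)\le L\mathcal E(Q_F,\omega)$. Put $r=1/\theta=2+p/s$.

For densities $f,g$ in the model, fix $y$ and let $v=f(\cdot,y)-g(\cdot,y)$. For $h\le1/2$, choose a cube of side $h$ in $[0,1]^p$ with vertex $x$. On this cube, $v$ differs from its Taylor polynomial at $x$ by at most $Ch^s$. Equivalence of norms on polynomials gives
$$
|v(x)|\le Ch^{-p/2}\Big(\int v^2\,dz\Big)^{1/2}+Ch^s.
$$
Take $h=c|v(x)|^{1/s}$. Since $f,g\le L$, it follows that
$$
|q_F(y)-q_G(y)|^r\le C\int\{\sqrt{f(z,y)}-\sqrt{g(z,y)}\}^2dz. \tag{A.7}
$$
Hence $\|q_F-q_G\|_2^r\le\|q_F-q_G\|_r^r\le CK(F,G)$.

Since $A\ge1/24$, it suffices to treat large $n$. As before, start Lemma 4 with $I_0=Cn$ and $\Delta_0=Cb_n$.

*First bound.* Choose the least $J\ge1$ with $2^J\ge I_0$, and index the steps downward by $j=J,\dots,0$. Set
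$$
n_j=\left\lfloor\frac{n}{2(j+1)^2}\right\rfloor,\qquad k_j=\left\lfloor c\,2^{j(1-2/r)}n_j^{2/r}\right\rfloor .
$$
Then $\sum_jn_j\le n$, and all these integers are positive for large $n$.

For $j\ge1$, Lemma 1 with sample size $k_j$ gives $\varphi(\iota)=Ck_j\iota^{2/r}$. If $c$ is small, this step reduces the information bound from $2^j$ to $2^{j-1}$. These steps together add risk at most
$$
CA\,n^{-2a/r}\sum_{j\ge1}(j+1)^{4a/r}2^{-ja(1-2/r)}\le CA\,n^{-2a/r}.
$$
The series converges because $r>2$.

At $j=0$, output a minimizer for $Q_G$. By Lemma 2, this code has $\varphi=0$ and $\psi(\iota)=CA\iota^{2a/r}$. Here $\iota=1/n_0$, which proves the first bound.

*Second bound.* Use the equal sample allocations from the proof of Theorem 1, and the code of Lemma 3 with $k=\lfloor cn/\log n\rfloor$. It has $\varphi(\iota)=Ck\iota$, so each step halves the information bound.

The $O(\log n)$ steps add risk at most $CA(\log n)^2k^{-\min(a,1/r)}$. In the final step, a minimizer for $Q_G$ has $\psi(\iota)=C\iota^{1/r}$ by (2.1), and contributes at most $Cn^{-1/r}$. This proves the second bound. ∎

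*Proof of Theorem 4.* The proof of Theorem 2 uses only laws with $X$ independent of $Y$. With $X$ uniform, they belong to the local model.

For the other claims, take $\nu$ and $u$ with $|u|\le1$ and $\int u\,d\nu=0$. Let $\phi$ be smooth and compactly supported, with $0\le\phi\le1=\phi(0)$. Set $h=n^{-1/(2s+p)}$, $\delta=ch^s$, and
$$
f_\pm(z,y)=1\pm\delta u(y)\phi\{(z-x)/h\}.
$$
For small $c$, both laws belong to the model, and their divergence is at most $C/n$. At every object, their two excess risks sum to at least
$$
\Gamma=2V(\nu)-V\{(1+\delta u)\nu\}-V\{(1-\delta u)\nu\}.
$$
By (A.1), $R_n^L\ge c\Gamma$.

In any space, use $\nu=t_*\delta_y+(1-t_*)\delta_{y'}$ from the proof of Proposition 1, with $D\ge1/2$. Take $u(y)=1-t_*$ and $u(y')=-t_*$. Then (A.2) gives $\Gamma\ge c\delta^2$.

If there is a tie, use its measure $\nu$ and $u=d^2(\cdot,\omega)-d^2(\cdot,\omega')$. Evaluating the two perturbed Fréchet functions at $\omega'$ and $\omega$, respectively, gives $\Gamma\ge\delta\int u^2\,d\nu$. ∎

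*Proof of Corollary 2.* Apply Theorem 3 with each positive $a<a(\Omega)$, and combine Theorem 4 with Proposition 1. This gives
$$
\max\big[2\theta a(\Omega),\,\min\{a(\Omega),\theta\}\big]\le\alpha_s\le\min\{a(\Omega),2\theta\}.
$$
With a tie, also $\alpha_s\le\theta$. The statements about exponents follow, since $2\theta\to1$ as $s\to\infty$. The exact order in part 1 follows from Theorem 3 with $a=1$ and Theorem 4. ∎

### A.5. Proofs of Results in Section 5

*Proof of Theorem 5.* The laws used for Theorem 2 belong to the new classes, so that result is unchanged.

For the upper bounds, first round the responses to an arbitrarily fine finite net. This averages the conditional laws of $X$ given $Y$, and therefore preserves the assumptions. It changes the Fréchet functions by an arbitrarily small amount. The laws supported on the net form a convex dominated model, and $Q_F=q_FF_Y$ is affine in $F$.

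Given $F,G$ with $K(F,G)<\infty$, put $\nu=G_Y$ and $h=dF_Y/dG_Y$. Let $E=\{1/2\le h\le2\}$, and define $q'=hq_F$ on $E$ and $q'=q_G$ elsewhere. Then $q'$ takes values in $[1/(2L),2L]$, and
$$
\|Q_F-q'\nu\|\le L\int_{E^c}(1+h)\,d\nu\le C\int(\sqrt h-1)^2\,d\nu\le CK(F,G).
$$

For $y\in E$, the joint density of $F$ relative to the reference measure $\nu$ satisfies the density assumptions with $2L$. Thus the pointwise inequalities (A.5) and (A.7) bound $q'-q_G$ as before. Apply each code to the pair $(q',q_G)$. Apart from constants, the only change is an added term $C\iota$ in $\psi(\iota)$, by (2.1).

For the initial law $\rho_F$, round a minimizer for $Q_F$ to an $\epsilon$-net. Taking $\rho$ uniform on this net gives $I_0=1+\log N(\epsilon)$ and $\Delta_0\le2L\epsilon$. We may assume $I_0\le n$, since otherwise the asserted bound is trivial.

In every allocation used above, the information bounds decrease geometrically and $n_j\ge cn/(\log n)^2$. The added terms therefore sum to at most $C(\log n)^2I_0/n$. ∎

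*Proof of Theorem 6.* We use two published facts.

1. For every $h\ge2$ there is a finite graph with no induced four-cycle in which all maximal cliques have $h$ vertices, and every clique with $h-1$ vertices lies in exactly two maximal cliques. These are the flag-no-square pseudomanifolds of Januszkiewicz and Świątkowski (2003, 2006).
2. A graph on $m$ vertices with no induced four-cycle has $O(m^2)$ maximal cliques (Farber, 1989).

The use of such complexes to construct difficult learning problems is due to Brukhim et al. (2022).

Take the disjoint union of these graphs over $h$. Let $\Omega$ consist of its vertices and its maximal cliques. Distinct vertices have distance 2, and distinct cliques have distance 1. A vertex and a clique have distance 1 if the clique contains the vertex, and $\sqrt2$ otherwise. All positive distances lie in $[1,2]$, so this is a metric. We divide distances by 2 at the end.

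*The bias.* Fix a configuration of $2m$ objects. Say that one object dominates another if it is at least as close to every point of the configuration. A vertex outside the configuration is dominated by any clique.

A clique outside the configuration meets the configuration's vertices in a complete subgraph. Extend that subgraph to a maximal clique of the induced graph, and then to a maximal clique of the whole graph, fixing one extension for each. The result dominates the original clique.

By the second fact, a set of $O(m^2)$ objects therefore contains a minimizer for every $P^\sigma$. The sub-Gaussian maximal inequality gives $e_m\le C\sqrt{\log(2m)/m}$. Proposition 1 yields the bound on $b_n$.

*The risk.* Let $B$ be a uniformly random maximal clique in the graph with $h=2n$. Given $B$, let $Y$ be uniform on its vertices and independent of $X$. The Fréchet variance is at most 1. Given the set $S$ of observed vertices, $B$ is uniform over the maximal cliques that contain $S$.

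Fix a vertex $v\notin S$. Map each maximal clique containing $S\cup\{v\}$ to the other maximal clique that contains all its vertices except $v$. This map is injective, because two distinct preimages would make $v$ adjacent to every vertex of their common image. Hence $P(v\in B\mid S)\le1/2$.

For any maximal clique $B'$ in the same component, it follows that
$$
E(|B'\cap B|\mid S)\le(h+|S|)/2\le3h/4.
$$
Cliques in other components do not meet $B$. The Fréchet function at a clique $B'$ is $2-|B'\cap B|/h$, so its posterior mean is at least $5/4$. At a vertex, the Fréchet function is at least $4(1-1/h)\ge2$.

Every estimator thus has Bayes excess risk at least $1/4$, which becomes $1/16$ after rescaling. ∎
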